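\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\boldu}{\mathbf{u}}
\newcommand{\boldv}{\mathbf{v}}
\newcommand{\boldw}{\mathbf{w}}
\newcommand{\boldx}{\mathbf{x}}
\newcommand{\boldy}{\mathbf{y}}

\begin{document}
\title{A Short Proof for Trace Reconstruction\\ with Bounded Edit Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A trace of a binary string is what remains after each bit is deleted independently with probability $q$. Sima and Bruck proved that, for fixed $q<1$, two distinct strings of length $n$ within edit distance $k$ can be distinguished with high probability from $n^{O(k)}$ traces. We give a short proof of their theorem. A pigeonhole argument yields an integer count on which the two strings differ, and one polynomial in one variable carries this difference to the traces. The only results used without proof are Descartes' rule of signs, Jensen's formula, and Hoeffding's inequality.
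\end{abstract}

\section{Introduction}\label{section:introduction}
A deletion channel removes each bit of a string $\boldx\in\{0,1\}^n$ independently with probability $q$ and outputs the remaining bits in order. The output is called a trace. Trace reconstruction asks how many independent traces determine $\boldx$ with high probability.

This form of the question goes back to \cite{Batu}. For fixed $q\in(0,1)$ and worst case $\boldx$, the upper bound $\exp(O(n^{1/3}))$ of \cite{De,Peres} was lowered to $\exp(\tilde O(n^{1/5}))$ in \cite{Chase}, and recently to a quasipolynomial in \cite{BVW}. The preprint \cite{OpenAI} reports a lower bound of $n^{\Omega(\log\log n)}$.

Polynomial bounds are available when $\boldx$ is close to a known string $\boldy$. Write $\boldx\in\cB_k(\boldy)$, and say that the strings are within edit distance $k$, if at most $k$ deletions and at most $k$ insertions turn $\boldy$ into $\boldx$. For fixed $q<1$, distinct strings within Hamming distance $k$ can be distinguished from $n^{O(k)}$ traces \cite{KMMP}. Sima and Bruck \cite{SB21} proved the same bound for edit distance. Grigorescu, Sudan, and Zhu \cite{GSZ} showed that single-bit statistics cannot achieve it. They also shortened the main analytic lemma of \cite{SB21} by means of the maximum modulus principle. The argument of \cite{SB21} with this shortcut is the simplest earlier proof that we know of.

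The contribution of this paper is a simpler proof of the Sima--Bruck theorem. We state the theorem with explicit constants, which are not optimized. Throughout, $0\le q<1$ and $p=1-q$.

\begin{theorem}\label{theorem:main}
Let $1\le k\le n$ and $0<\epsilon<1$, and let $\boldx,\boldy\in\{0,1\}^n$ be distinct strings with $\boldx\in\cB_k(\boldy)$. There is a test, depending on $\boldx,\boldy,k,q$, that is given
\begin{align*}
N\ge 16\,(3n)^{120k/p}\ln(1/\epsilon)
\end{align*}
independent traces of one of the two strings, and identifies that string with probability at least $1-\epsilon$. In particular, for fixed $q<1$, the strings can be distinguished with high probability from $n^{O(k)}$ traces.
\end{theorem}

\begin{remark}
Two standard extensions follow for fixed $q$. If $\boldy$ has a length other than $n$, the mean trace lengths differ by at least $p$, so $O(n^2\ln(2/\epsilon))$ traces suffice by Hoeffding's inequality. To recover an unknown $\boldx\in\cB_k(\boldy)$ of length $n$, note that any two candidates are within edit distance $\min\{2k,n\}$. Run all pairwise tests with $\epsilon=4^{-n}$ on the same $n^{O(k)}$ traces. With probability at least $1-2^{-n}$, the string $\boldx$ is the unique candidate that wins all its tests.
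\end{remark}

As in \cite{SB21}, we choose a word $\boldw$ with well separated occurrences and show that the positions of these occurrences in $\boldx$ and in $\boldy$ differ in a moment of order $O(k)$. The main simplification comes next. In \cite{SB21}, the moment is converted into a lower bound on a generating function at a complex point near $1$, which is then inserted into a multivariate identity from \cite{Chase}. We keep the moment as an integer: it counts the ways to choose an occurrence of $\boldw$ and a given number of bits before it. Such choices can be followed through the channel directly. Thus the main analytic lemma \cite[Lemma 6]{SB21} is not needed, even in its shortened form \cite[Lemma 4]{GSZ}.

The proof also dispenses with three further results quoted in \cite{SB21}. A pigeonhole argument replaces the result on deletion codes from \cite{SB20}, together with the edit distance bound for indicator vectors that is needed to apply it. One use of Jensen's formula replaces the inequality of Borwein, Erd\'elyi, and K\'os \cite{BEK} on real intervals. Padding with zeros replaces the result of \cite{Zhai} on strings that differ early.

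Section \ref{section:lemmas} presents four lemmas and credits the ideas behind them. Section \ref{section:theorem} deduces Theorem \ref{theorem:main}. Section \ref{section:moment} contains the pigeonhole argument, and Section \ref{section:conclusion} closes with a question.

\section{Proof Techniques and Lemmas}\label{section:lemmas}
For a word $\boldw\in\{0,1\}^{2k}$ and a string $\boldv$, let
\begin{align*}
A_{\boldw}(\boldv)=\{a\ge 0:(v_{a+1},\ldots,v_{a+2k})=\boldw\}.
\end{align*}
Thus each occurrence of $\boldw$ is recorded by the number of bits before it. We choose $\boldw$ by an observation of Robson \cite{Robson}, which was also used in \cite{Chase,SB21}.

\begin{lemma}\label{lemma:word}
Let $\boldx,\boldy\in\{0,1\}^n$ be distinct strings that agree in their first $2k$ bits. There is a word $\boldw\in\{0,1\}^{2k}$ such that $A_{\boldw}(\boldx)\ne A_{\boldw}(\boldy)$ and distinct elements of $A_{\boldw}(\boldx)$ differ by at least $k$.
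\end{lemma}
\begin{proof}
Let $\boldu$ consist of the $2k-1$ bits just before the first disagreement. At this place one string reads $\boldu0$ and the other reads $\boldu1$, so both words satisfy $A_{\boldw}(\boldx)\ne A_{\boldw}(\boldy)$. Two occurrences of $\boldw$ at distance $d<k$ force $\boldw$ to have period $d$, meaning that $w_i=w_{i+d}$ for $1\le i\le 2k-d$. If $\boldu0$ had a period $d<k$ and $\boldu1$ had a period $e<k$, then
\begin{align*}
0=u_{2k-d}=u_{2k-d-e}=u_{2k-e}=1.
\end{align*}
So one of the two words has both properties.
\end{proof}

The next lemma is the only one that involves edit distance. It is proved in Section \ref{section:moment}.

\begin{lemma}\label{lemma:moment}
Let $\boldx\in\cB_k(\boldy)$ and $\boldw\in\{0,1\}^{2k}$, and put $A=A_{\boldw}(\boldx)$ and $B=A_{\boldw}(\boldy)$. Suppose that $A\ne B$ and that distinct elements of $A$ differ by at least $k$. Then there is an integer $m$ with $0\le m\le 8k+2$ and
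\begin{align}\label{equation:moment}
\sum_{a\in A}\binom{a}{m}\ne\sum_{b\in B}\binom{b}{m}.
\end{align}
\end{lemma}

We now express these sums as constant terms of polynomials that can be estimated from traces. Fix $\boldw$ and $m$, and put $r=m+2k$. A \emph{placement} in a string $\boldv$ is a tuple of positions $i_1<\cdots<i_r$ with $(v_{i_{m+1}},\ldots,v_{i_r})=\boldw$. The bits at the first $m$ positions are unrestricted. The \emph{gaps} of a placement are the positions between $i_{m+1}$ and $i_r$ that are not in the tuple. Define
\begin{align*}
F_{\boldv}(z)=\sum_{\text{placements in }\boldv}z^{\text{number of gaps}}.
\end{align*}
A placement without gaps is an occurrence of $\boldw$ together with $m$ earlier positions. Hence
\begin{align}\label{equation:constant}
F_{\boldv}(0)=\sum_{a\in A_{\boldw}(\boldv)}\binom{a}{m}.
\end{align}
For $m=0$, the polynomial $F_{\boldv}$ is the subword polynomial of Chen, De, Lee, Servedio, and Sinha \cite{Chen}. The $m$ free positions come from the familiar link between moments and subsequence counts \cite{KR97}. Other position-weighted substring counts are estimated from traces in \cite{MS,Rubinstein}. The channel acts on $F_{\boldv}$ by an affine substitution.

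\begin{lemma}\label{lemma:identity}
If $\tilde V$ is a trace of $\boldv$, then for every complex $\zeta$,
\begin{align*}
\E\big[F_{\tilde V}(\zeta)\big]=p^rF_{\boldv}(q+p\zeta).
\end{align*}
\end{lemma}
\begin{proof}
The placements in $\tilde V$ correspond bijectively to the placements in $\boldv$ whose $r$ positions all survive. A given placement survives with probability $p^r$. Independently, each of its gaps contributes a factor $1$ if deleted and a factor $\zeta$ if retained, with mean $q+p\zeta$.
\end{proof}

It remains to pass from the point $0$ to a point $q+p\zeta$ with $|\zeta|\le1$. Estimates of this kind, and the use of Jensen's formula for them, are standard; compare \cite{De,Peres,Chen} and the sharper bound in \cite[Theorem 4.1]{DOS}.

\begin{lemma}\label{lemma:jensen}
Let $G$ be a polynomial with $|G(0)|\ge1$ and $|G(z)|\le M$ for $|z|\le1$. Then $|G(q+p\zeta)|\ge M^{1-\pi/p}$ for some $\zeta$ with $|\zeta|\le1$.
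\end{lemma}
\begin{proof}
Let $\mu$ be the maximum of $|G|$ on the arc $\{qe^{i\theta}:|\theta|\le p\}$. By Jensen's formula, $\ln|G(0)|$ is at most the mean of $\ln|G|$ on any circle centered at $0$. Therefore
\begin{align*}
0&\le\frac1{2\pi}\int_{-\pi}^{\pi}\ln|G(qe^{i\theta})|\,d\theta\\
&\le\frac p\pi\ln\mu+\Big(1-\frac p\pi\Big)\ln M,
\end{align*}
so $\mu\ge M^{1-\pi/p}$. Every point of the arc has the form $q+p\zeta$ with $|\zeta|\le1$, since $|qe^{i\theta}-q|\le|\theta|\le p$.
\end{proof}

\section{Proof of Theorem \ref{theorem:main}}\label{section:theorem}
Prepend $2k$ zeros to $\boldx$ and to $\boldy$. This preserves $\boldx\in\cB_k(\boldy)$, and the new length $L=n+2k$ satisfies $3\le L\le 3n$. The test obtains traces of the padded string by prepending an independently generated trace of $0^{2k}$ to each sample. From now on, $\boldx$ and $\boldy$ denote the padded strings, and $\tilde X$ and $\tilde Y$ their traces.

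Take $\boldw$ from Lemma \ref{lemma:word} and $m$ from Lemma \ref{lemma:moment}, so that $2\le r\le 12k$. Put $G=F_{\boldx}-F_{\boldy}$ and $M=L^r$. By \eqref{equation:moment} and \eqref{equation:constant}, $G(0)$ is a nonzero integer. A string of length at most $L$ has at most $\binom Lr\le M/2$ placements, so $|G(z)|\le M$ for $|z|\le1$.

Take $\zeta$ from Lemma \ref{lemma:jensen}. The statistic $S(\boldv)=F_{\boldv}(\zeta)/M$ has modulus at most $1$ on every trace. By Lemma \ref{lemma:identity},
\begin{align*}
\big|\E[S(\tilde X)]-\E[S(\tilde Y)]\big|&=\frac{p^r}{M}\,|G(q+p\zeta)|\ge p^rM^{-\pi/p}\\
&\ge M^{-5/p}\ge(3n)^{-60k/p}\triangleq\delta,
\end{align*}
where we used $p\ge e^{-1/p}\ge L^{-1/p}$.

Hence the two means of either the real or the imaginary part of $S$ differ by at least $\delta/\sqrt2$. The test averages that part over the $N$ traces and outputs the string whose mean is closer. By Hoeffding's inequality, an average of $N$ independent variables in $[-1,1]$ deviates from its mean by $t$ or more in a given direction with probability at most $e^{-Nt^2/2}$. With $t=\delta/(2\sqrt2)$, the error probability is at most $e^{-N\delta^2/16}\le\epsilon$. \qed

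\section{Proof of Lemma \ref{lemma:moment}}\label{section:moment}
For integers $t\ge0$, let
\begin{align*}
D(t)=|A\cap[0,t]|-|B\cap[0,t]|.
\end{align*}
We claim that the sequence $D$, with its zeros ignored, changes sign at most $8k+1$ times. The idea of controlling the sign of such a difference comes from the deletion codes of \cite{SRB,SB20}. Here we argue directly on $\boldx$ and $\boldy$.

Fix a common subsequence that omits at most $k$ positions of each string. It matches each remaining position $i$ of $\boldx$ with a position $\phi(i)$ of $\boldy$, where $|\phi(i)-i|\le k$. \emph{Mark} a position $i$ of $\boldx$ if it is omitted, or if $\phi(i)+1$ is an omitted position of $\boldy$. There are at most $2k$ marks. If $i$ and $i+1$ are unmarked, then $\phi(i+1)=\phi(i)+1$. So every substring of $\boldx$ without marks reappears in $\boldy$, shifted by some $d$ with $|d|\le k$.

Suppose that $D$ changes sign at least $8k+2$ times. Then there are indices
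\begin{align*}
s_1<t_1<s_2<t_2<\cdots<s_{4k+1}<t_{4k+1}
\end{align*}
with $D(s_j)<0<D(t_j)$ for every $j$. As $D$ is integer valued,
\begin{align}\label{equation:excess}
|A\cap(s_j,t_j]|\ge|B\cap(s_j,t_j]|+2.
\end{align}
Let $a_j<a_j'$ be the first and last elements of $A\cap(s_j,t_j]$. The occurrences of $\boldw$ recorded by this set lie within the positions $I_j=[a_j+1,a_j'+2k]$ of $\boldx$. Since $a_j'<a_{j+1}<a_{j+1}'<a_{j+2}$ all belong to $A$, we have $a_{j+2}\ge a_j'+3k$. Thus the $2k+1$ intervals $I_1,I_3,\ldots,I_{4k+1}$ are disjoint, and one of them, say $I_j$, has no mark.

It follows that for some $d$ with $|d|\le k$, we have $a+d\in B$ for all $a\in A\cap(s_j,t_j]$. Elements of $A$ are at least $k$ apart, so this shift moves at most one of them out of $[a_j,a_j']$: the last if $d>0$, or the first if $d<0$. Hence
\begin{align*}
|B\cap(s_j,t_j]|\ge|A\cap(s_j,t_j]|-1,
\end{align*}
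which contradicts \eqref{equation:excess} and proves the claim.

We finish with Descartes' rule of signs, which serves a similar purpose in \cite{GSZ}. It states that the number of positive roots of a nonzero real polynomial, counted with multiplicity, is at most the number of sign changes in its coefficients. Let $m\ge0$ be the order of vanishing at $z=1$ of the nonzero polynomial
\begin{align*}
f(z)=\sum_{a\in A}z^a-\sum_{b\in B}z^b.
\end{align*}
Then $f^{(m)}(1)/m!\ne0$, which is \eqref{equation:moment}. If $m\ge1$, then $f(z)/(1-z)=\sum_{t\ge0}D(t)z^t$ is a polynomial that vanishes to order $m-1$ at $1$. The claim and Descartes' rule give $m-1\le8k+1$. \qed

\section{Conclusion}\label{section:conclusion}
For fixed $q<1$, the $n^{O(k)}$ bound of Sima and Bruck follows from a count of sign changes and one application of Jensen's formula. The exponent in Theorem \ref{theorem:main} is proportional to $1/p$, because of the passage from placements with gaps to contiguous occurrences. We leave open whether this can be avoided by ignoring gaps altogether: must two distinct strings within edit distance $k$ differ in the number of times that some word of length $O(k)$ occurs as a subsequence?

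\end{document}
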